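\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\usepackage[margin=2.54cm]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diam}{diam}

\title{How Many Values Must Be Predicted in\\ Online Duality-Driven Optimization?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A battery in a micro-grid must be scheduled before future costs are known. Online Duality-Driven Optimization (ODDO) does this by predicting optimal Lagrange multipliers, which may be fewer than the uncertain data. We ask how few values need to be predicted if any function of the costs may replace the multipliers. For separable strongly convex costs, $T$ scalar stages and an arbitrary polytope, we determine exactly the least number that makes the decision error proportional to the prediction error. It is a rank, maximized over the faces, and never exceeds $T/2$. If the predicted quantity must instead be continuous in the costs, exact optimality can require $T-1$ values, whereas near-optimality requires only as many values as the constraints have state variables. The battery instance on which ODDO was introduced has 191 multipliers. For this instance, 47 values are necessary and sufficient for optimality in either sense, and one continuous value brings the loss below any given $\varepsilon>0$.
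\end{abstract}

\section{Introduction}

\subsection{Predictions in micro-grid scheduling}

A neighborhood battery has to be told every quarter of an hour how much to charge. The best decision depends on the load later in the day, which is hard to forecast. Schoot Uiterkamp, Gerards and Hurink \cite{ODDO} observed that this load need not be known. Their framework, ODDO, predicts the optimal Lagrange multipliers once, before the first stage. At each stage, it minimizes the local Lagrangian over the decisions that can still be completed to a feasible solution.

They give three reasons for predicting multipliers. The multipliers are \emph{stable} under small changes of the costs. The decisions are \emph{robust} against small prediction errors. Finally, there may be few multipliers, and exponentially many can sometimes be aggregated into $2T$ values \cite[Section~5.1]{ODDO}. The third reason suggests a question that, to our knowledge, has not been asked: \emph{for given constraints, how few values can be predicted without giving up robustness or stability?}

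\subsection{Existing work on the size of a prediction}

Three lines of work come close to this question. The first concerns online algorithms with side information. Coester, Tudose and Turoczy \cite{CTT} prove stability and error bounds for dual predictions in metrical task systems and laminar set cover. Li, Li and He \cite{LLH} reduce the number of values predicted per round in metrical task systems. Advice complexity \cite{Boyar} counts the bits that an algorithm needs from an oracle. We know of no result in this line that determines the necessary dimension from a given system of hard constraints.

The second is the theory of message spaces. Hurwicz \cite{Hurwicz} and Mount and Reiter \cite{MR} showed that the price mechanism has minimal dimension among regular mechanisms that verify efficient allocations. Nisan and Segal \cite{NS} relate such dimensions to numbers of bits. We borrow their method of exhibiting instances that need distinct messages. Their agents know only their own data, however, whereas stage $t$ also knows all earlier costs. This changes the answer.

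The third is linear algebra. For equality constraints, quadratic costs of known curvature and linear rules, our question asks to write a matrix as a lower triangular matrix plus one of least rank. This special case is covered by the theory of minimal rank completions \cite{Woerdeman}. Moreover, the four types of stages and the profile $\omega_t$ used below are familiar from trellises of linear codes \cite{Forney}. These theories do not address inequalities, unknown curvature or nonlinear rules.

\subsection{Our contribution}

We attach three integers $\omega\le\sigma\le\kappa\le T/2$ to the feasible polytope and prove the following.
\begin{enumerate}
\item For every polytope, a robust scheme needs exactly $\sigma$ values if the curvature of the costs is bounded above, and exactly $\kappa$ values if it is not (Theorem~\ref{th_robust}). In the latter case, with equality constraints and bounds, no robust scheme uses fewer values than ODDO with suitably aggregated multipliers.
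\item For equality constraints and bounds, a stable scheme with arbitrarily small loss needs exactly $\omega$ values (Theorem~\ref{th_near}). The upper bound extends to inequalities through slack variables. For storage and inventory problems, it is independent of the horizon.
\item A stable scheme with no loss can need $T-1$ values, even when one value suffices for robustness and two for stable near-optimality. Under submodular constraints it can need $3T/5$ values (Theorem~\ref{th_exact}).
\end{enumerate}

Several ingredients have precedents. Predicting the optimal face is the idea of active set learning \cite{Misra}. Applying the Borsuk--Ulam theorem to continuous encodings follows \cite{DHM}. The scheme of Theorem~\ref{th_near} resembles shooting from an initial costate \cite{BH} and superposition coding \cite{Cover}.

Section~\ref{sec_frame} sets up the framework and Section~\ref{sec_main} contains the theorems. Section~\ref{sec_eval} applies them to the two test problems of \cite{ODDO}. Section~\ref{sec_disc} discusses limitations and Section~\ref{sec_concl} concludes.

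\section{The framework}
\label{sec_frame}

\subsection{Problem formulation}

Let $K\subset\R^T$ be a known nonempty polytope, where $T\ge2$. We consider the problem
\[
\text{P}\ :\quad \min_{x\in K}\ f(x):=\sum_{t=1}^T f^t(x^t).
\]
At stage $t$, the function $f^t:\R\to\R$ is revealed and $x^t$ must be chosen. This is the problem of \cite{ODDO} with linear constraints and scalar stages.

We write $\|\cdot\|$ for the maximum norm and $\mathcal{C}^t$ for the range of $x^t$ on $K$. Fix any $G\ge\diam K+2$. Let $\F$ be the class of instances in which each $f^t$ is convex and continuously differentiable, with $|\nabla f^t|\le G$ on $\mathcal{C}^t$. Convergence in $\F$ means uniform convergence of the functions and their derivatives on bounded intervals. For $1\le L\le\infty$, let $\F_L\subset\F$ be the subclass with
\[
1\le\frac{\nabla f^t(\xi)-\nabla f^t(\xi')}{\xi-\xi'}\le L\qquad\text{for all $t$ and all }\xi\ne\xi'.
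\]
Up to constants, the costs in $\F_1$ are the battery costs $\frac12(\xi+p^t)^2$. An instance $f\in\F_\infty$ has a unique optimal solution $x(f)$, and
\begin{equation}
f(x)-f(x(f))\ge\tfrac12\|x-x(f)\|_2^2,\qquad x\in K. \label{eq_growth}
\end{equation}
Hence $x(f)$ and the vector of marginal costs $\nu(f):=\nabla f(x(f))$ are continuous in $f$.

\begin{definition}
A \emph{scheme} of dimension $k\ge1$ on a class of instances consists of a \emph{target} $\phi(f)\in\R^k$ and a \emph{rule} $\hat x(z,f)\in K$, defined for every prediction $z\in\R^k$, such that $\hat x^t(z,f)$ depends only on $z,f^1,\dots,f^t$. The scheme is
\begin{itemize}
\item \emph{$\varepsilon$-optimal} if $f(\hat x(\phi(f),f))\le\min_K f+\varepsilon$ for all $f$, and \emph{exact} if it is $0$-optimal;
\item \emph{stable} if $\phi$ is continuous;
\item \emph{robust} if there is a constant $\Gamma$ such that, for all $f$ and $z$,
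\[
\|\phi(f)\|\le\Gamma\qquad\text{and}\qquad\|\hat x(z,f)-x(f)\|\le\Gamma\|z-\phi(f)\|.
\]
\end{itemize}
\end{definition}

Robust schemes are exact. Some condition beyond exactness is needed, since one real number can hold all digits of $x(f)$.

We say that two instances \emph{conflict} if, for some $t$, they have the same first $t$ cost functions but not the same first $t$ optimal decisions. An exact scheme must give them different targets. We combine this with the Borsuk--Ulam theorem \cite{Matousek}: if $k<d$, then a continuous map from the boundary of a centrally symmetric convex body in $\R^d$ to $\R^k$ takes the same value at two opposite points.

\subsection{Optimality conditions revisited}

A point $x\in K$ solves P if and only if it minimizes the linear function $y\mapsto\nabla f(x)\cdot y$ over $K$. We call $(x,\nu)$ an \emph{optimal pair} if $x$ minimizes $y\mapsto\nu\cdot y$ over $K$ and $\|\nu\|\le2$. Such a pair defines an instance $q[x,\nu]\in\F_1$ with optimal solution $x$, whose costs are
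\begin{equation}
\tfrac12(\xi+p^t)^2,\qquad p:=\nu-x. \label{eq_quad}
\end{equation}
Faces are nonempty, and $K$ counts as a face of itself.

\begin{lemma}\label{lemma_face}
Let $F$ be a face of $K$ with affine hull $\{x\mid Ax=b\}$, and let $V:=\ker A$.
\begin{enumerate}
\item[(a)] If $x(f)$ lies in the relative interior of $F$, then $\nu(f)\in V^\perp$.
\item[(b)] There are $\bar x\in F$, $\bar\nu$ with $\|\bar\nu\|\le1$, and $r\in(0,\frac12]$ such that $(\bar x+v,\bar\nu+w)$ is an optimal pair whenever $v\in V$, $w\in V^\perp$ and $\|v\|,\|w\|\le r$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), every direction in $V$ is feasible at $x(f)$. For (b), the vectors $\nu$ for which all points of $F$ minimize $\nu\cdot y$ over $K$ form a convex cone with span $V^\perp$. Choose $\bar\nu$ in the relative interior of this cone and $\bar x$ in that of $F$.
\end{proof}

\begin{lemma}\label{lemma_mult}
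For any description of $K$ by linear constraints, optimal Lagrange multipliers can be chosen as a bounded continuous function of $f\in\F_\infty$.
\end{lemma}
\begin{proof}
By complementary slackness, every optimal dual solution of the linear program $\min_{y\in K}\nu(f)\cdot y$ is an optimal multiplier vector for P. In the dual program, $\nu(f)$ is the right-hand side. The solution set of a solvable linear program is Lipschitz in the right-hand side with respect to the Hausdorff distance \cite{MS}. Its element of least Euclidean norm is therefore a continuous function of $\nu(f)\in[-G,G]^T$.
\end{proof}

\subsection{Solution approach}

Consider a consistent system $Ax=b$ with columns $a^1,\dots,a^T$, kernel $V$ and row space $V^\perp$. We call stage $t$
\begin{itemize}
\item \emph{free} if $a^t\in\operatorname{span}(a^{t+1},\dots,a^T)$, that is, if some vector of $V$ has its first nonzero entry at $t$;
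\item \emph{new} if $a^t\notin\operatorname{span}(a^1,\dots,a^{t-1})$, that is, if some vector of $V^\perp$ has its first nonzero entry at $t$.
\end{itemize}
There are $\dim V$ free stages and $\dim V^\perp$ new stages. A stage is \emph{opening} if it is both free and new, and \emph{closing} if it is neither. Let $A^{\le t}$ and $A^{>t}$ consist of the first $t$ columns and the remaining columns. Put
\[
\omega_t:=\rank A^{\le t}+\rank A^{>t}-\rank A .
\]
Then $\omega_0=\omega_T=0$. The sequence rises by one at opening stages, falls by one at closing stages, and is otherwise constant.

\begin{definition}
Let $\kappa(A)$ be the rank of the columns at the free stages, let $\sigma(A)$ be the number of opening stages, and let $\omega(A):=\max_t\omega_t$. These numbers depend only on $\ker A$. We define $\kappa(K)$, $\sigma(K)$ and $\omega(K)$ as their maxima over the affine hulls of all faces of $K$.
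\end{definition}

The opening columns are independent, and $\kappa(A)$ is at most both $\dim V$ and $\dim V^\perp$. Hence
\[
\omega\le\sigma\le\kappa\le T/2 .
\]
The number $\omega_t$ counts state variables, in the following sense.

\begin{lemma}\label{lemma_state}
Truncate to their first $t$ entries those rows of $A$ that have a nonzero entry after position $t$. If the truncated rows have rank at most $d$, then $\omega_t\le d$.
\end{lemma}
\begin{proof}
The other rows lie in the space of vectors of $V^\perp$ that vanish after $t$. This space has dimension $\rank A-\rank A^{>t}$. Thus $\rank A^{\le t}\le d+\rank A-\rank A^{>t}$.
\end{proof}

Our approach rests on two facts. If $t$ is not free, some combination of the rows has its last nonzero entry at $t$. So there is an affine function $g^t$ with $x^t=g^t(x^1,\dots,x^{t-1})$ whenever $Ax=b$. If $t$ is not new, there is a linear function $h^t$ with $\nu^t=h^t(\nu^1,\dots,\nu^{t-1})$ for all $\nu\in V^\perp$. Once $f^t$ is revealed, each of $x^t$ and $\nu^t$ determines the other. Therefore only the opening stages $o_1<\dots<o_\sigma$ need a prediction. This gives Algorithm~\ref{alg}.

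\begin{algorithm}[ht]
\caption{Online reconstruction for the system $Ay=b$.}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: numbers $z_1,\dots,z_\sigma$, where $z_j$ is first needed at stage $o_j$
\FOR{$t=1,\dots,T$}
\STATE if $t=o_j$, set $\nu^t:=z_j$
\STATE if $t$ is not new, set $\nu^t:=h^t(\nu^1,\dots,\nu^{t-1})$
\STATE if $t$ is free, set $y^t:=(\nabla f^t)^{-1}(\nu^t)$; otherwise set $y^t:=g^t(y^1,\dots,y^{t-1})$
\STATE if $t$ is new and not free, set $\nu^t:=\nabla f^t(y^t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The algorithm never uses the cost function of a closing stage. Induction on $t$ therefore gives the following.

\begin{lemma}\label{lemma_alg}
Let each $\nabla f^t$ be a bijection of $\R$. Suppose that $Ay=b$, that $\nu\in V^\perp$, and that $\nu^t=\nabla f^t(y^t)$ at all stages that are not closing. Then Algorithm~\ref{alg} with input $z_j=\nu^{o_j}$ reproduces $y$ and $\nu$.
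\end{lemma}

We restore feasibility with the projection step of \cite{ODDO}. For a polytope $F$ and $y\in\R^T$, define $R_F(y)$ stage by stage. Its entry $R_F^t(y)$ is the point nearest to $y^t$ in the \emph{feasible interval}, which consists of all $\xi$ such that $(R_F^1(y),\dots,R_F^{t-1}(y),\xi)$ extends to a point of $F$.

\begin{lemma}\label{lemma_clip}
The map $R_F:\R^T\to F$ is Lipschitz and fixes every point of $F$. Its entry $R_F^t(y)$ depends only on $y^1,\dots,y^t$.
\end{lemma}
\begin{proof}
The projection of $F$ onto the first $t$ coordinates is a polytope. So the endpoints of the feasible interval are a maximum and a minimum of finitely many affine functions of the earlier entries. The entry $R_F^t(y)$ is the median of these endpoints and $y^t$. All claims follow by induction.
\end{proof}

In this notation, ODDO turns the predicted multipliers into a price $\pi^t$ for each stage, lets $y^t$ minimize $f^t(\xi)-\pi^t\xi$ within the bounds of that stage, and outputs $R_K(y)$.

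\subsection{An illustrative example}

Take the costs $\frac12(x^t+p^t)^2$, ignore bounds, and impose
\[
x^1+x^2=0,\qquad x^2+x^3+x^4=0,\qquad x^5+x^6=0 .
\]
Stages $1,3,5$ are free and stages $1,2,5$ are new, so $\kappa=3$, $\sigma=2$ and $\omega=1$.

ODDO predicts three multipliers. Algorithm~\ref{alg} needs only the two optimal marginal costs
\[
\nu^1_*=\tfrac15(3p^1+2p^2-p^3-p^4),\qquad\nu^5_*=\tfrac12(p^5+p^6).
\]
It observes $\nu^2$ at the forced decision of stage~2 and deduces $\nu^3=\nu^2-\nu^1$.

Now supply only $z=\nu^1_*+\delta\nu^5_*$, for a small $\delta>0$, and use it in place of $\nu^1_*$. At the closing stage~4, the deduced and observed marginal costs differ by $\nu^4-(y^4+p^4)=-5\delta\nu^5_*$. This reveals $\nu^5_*$ before stage~5. The first four decisions are off by $\delta\nu^5_*\,(1,-1,-2,3)$, so the loss is $\frac{15}{2}(\delta\nu^5_*)^2$.

\section{The number of values needed for robustness and stability}
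\label{sec_main}

\subsection{Robust schemes}

For robust schemes, we can answer our question for every polytope.

\begin{theorem}\label{th_robust}
Let $k\ge1$. For $L<\infty$, a robust scheme of dimension $k$ on $\F_L$ exists if and only if $k\ge\sigma(K)$. A robust scheme of dimension $k$ on $\F_\infty$ exists if and only if $k\ge\kappa(K)$.
\end{theorem}

The lower bounds use Lemma~\ref{lemma_family}. It provides families of instances in which each parameter must be acted upon before any cost function discloses it.

\begin{lemma}\label{lemma_family}
Let $Ax=b$ describe the affine hull of a face. Let either $d=\sigma(A)$ and $L=1$, or $d=\kappa(A)$ and $L=\infty$. Then there are a set $J$ of $d$ stages, a point $\bar x$ and $\rho>0$ with the following property. For every $\eta>0$, there is a continuous family $f_u\in\F_L$, $u\in[-\rho,\rho]^J$, such that
\begin{enumerate}
\item[(a)] $f^t_u$ depends only on the parameters $u_s$ with $s<t$;
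\item[(b)] $|x^t(f_u)-\bar x^t-u_t|\le\eta$ for all $t\in J$.
\end{enumerate}
In the first case, this also holds for $\eta=0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app_family}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_robust}]
\emph{Necessity.} Apply Lemma~\ref{lemma_family} to a face that attains the maximum, with $\eta=\rho/(4n)$ for an integer $n\ge1$. Let $u$ range over a grid of spacing $\rho/n$, which has at least $n^d$ points. Suppose that two grid points $u,u'$ first differ at $t\in J$. By (a), the two instances have the same first $t$ costs, so
\[
\hat x^t(\phi(f_{u'}),f_u)=\hat x^t(\phi(f_{u'}),f_{u'})=x^t(f_{u'}).
\]
By robustness and (b),
\[
\Gamma\|\phi(f_u)-\phi(f_{u'})\|\ge|x^t(f_u)-x^t(f_{u'})|\ge\frac{\rho}{2n}.
\]
The cube $[-\Gamma,\Gamma]^k$ contains only $O(n^k)$ points with this separation. Letting $n\to\infty$ gives $k\ge d$.

\emph{Sufficiency.} Suppose first that the rule knows the face $F$ whose relative interior contains $x(f)$. Let $Ax=b$ describe its affine hull. By Lemma~\ref{lemma_face}(a), $\nu(f)$ lies in the row space of $A$.

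For $L<\infty$, let the target consist of the entries of $\nu(f)$ at the opening stages, and compute $y$ by Algorithm~\ref{alg}. A correct prediction gives $y=x(f)$ by Lemma~\ref{lemma_alg}. Since $(\nabla f^t)^{-1}$ is $1$-Lipschitz and $\nabla f^t$ is $L$-Lipschitz, $y$ is Lipschitz in the prediction, with a constant depending only on $A$ and $L$.

For $L=\infty$, choose $\kappa(A)$ free stages whose columns span all free columns. Let the target consist of the entries of $\nu(f)$ at these stages. They determine $\nu^t(f)$ at every free stage through fixed linear forms. Apply these forms to the prediction and compute $y$ by Line~5 alone. Again, a correct prediction gives $y=x(f)$. The Lipschitz constant now depends only on $A$.

In both cases the rule outputs $R_F(y)$, and Lemma~\ref{lemma_clip} gives the required error bound.

It remains to communicate $F$. Number the faces $F_1,\dots,F_M$. Pad the target with zeros to obtain a point of $[-G,G]^k$, and add $4Gj$ to its first entry if $F=F_j$. The rule selects the index $j$ nearest to $z_1/(4G)$, subtracts $4Gj$, and proceeds as above. If $\|z-\phi(f)\|<G$, it selects the correct face. Otherwise its output still lies in $K$, so the error is at most $\diam K\le\|z-\phi(f)\|$.
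\end{proof}

We draw three consequences. The first shows that $\sigma(K)$ also governs the usual advice complexity, which involves no regularity condition.

\begin{corollary}\label{col_bits}
Let $L<\infty$. The least number of bits of advice that permits an $\varepsilon$-optimal rule on $\F_L$ is $\frac12\sigma(K)\log_2(1/\varepsilon)+O(1)$ as $\varepsilon\to0$.
\end{corollary}
\begin{proof}
Use Lemma~\ref{lemma_family} with $\eta=0$ and a grid of spacing $3\sqrt\varepsilon$. By \eqref{eq_growth}, an $\varepsilon$-optimal solution is within $\sqrt{2\varepsilon}$ of the optimum. So distinct grid points need distinct advice.

Conversely, transmit $F$ and the at most $\sigma(K)$ target values, rounded to precision $c\sqrt\varepsilon$. The output $\hat x$ lies in $F$, so $\nu(f)\cdot(\hat x-x(f))=0$. The loss is thus at most $\frac L2\|\hat x-x(f)\|_2^2$, which is at most $\varepsilon$ for a small constant $c$.
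\end{proof}

The second identifies a setting in which multipliers cannot be improved upon.

\begin{corollary}\label{col_oddo}
Let $K=\{x\mid Ax=b,\ l\le x\le u\}$ contain a point with $l<x<u$, and let $\kappa(A)\ge1$. Then ODDO needs only $\kappa(A)$ linear combinations of the multipliers. With these as target, it is robust and stable on $\F_\infty$, and no robust scheme on $\F_\infty$ has smaller dimension.
\end{corollary}
\begin{proof}
Take the multipliers $\lambda(f)$ of $Ax=b$ from Lemma~\ref{lemma_mult}. The prices are $\pi^t=-\lambda(f)\cdot a^t$, and they give $y=x(f)$. At a stage that is not free, the feasible interval is a single point, so the price is irrelevant. The prices at the free stages are linear in $\kappa(A)$ of them. Each $y^t$ is $1$-Lipschitz in its price, so Lemma~\ref{lemma_clip} gives robustness. Finally, $Ax=b$ describes the affine hull of $K$, so $\kappa(K)\ge\kappa(A)$ and Theorem~\ref{th_robust} applies.
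\end{proof}

The third concerns submodular constraints, the main class in \cite{ODDO}. The affine hull of a face of a base polyhedron is obtained by fixing the sum of the variables over each block of a partition of the stages \cite{Fujishige}. A stage is then new if it is first in its block, and free if it is not last. This gives the following.

\begin{corollary}\label{col_sub}
For a base polyhedron $K$, both $\sigma(K)$ and $\kappa(K)$ equal the largest number of blocks of size at least two in the partition of a face. In particular, $\lfloor T/2\rfloor$ values suffice for a robust scheme on $\F_\infty$.
\end{corollary}

\subsection{Stable near-optimal schemes}

A \emph{lift} of $K$ is a polytope $\{y\mid Ay=b,\ l\le y\le u\}$ that is mapped onto $K$ by deleting some coordinates and keeping the order of the others. Every polytope has a lift, obtained by inserting slack variables.

\begin{theorem}\label{th_near}
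\leavevmode
\begin{enumerate}
\item[(a)] If $K$ has a lift with matrix $A$, then for every $\varepsilon>0$ there is a stable $\varepsilon$-optimal scheme on $\F$ of dimension $\max(1,\omega(A))$.
\item[(b)] For sufficiently small $\varepsilon>0$, every stable $\varepsilon$-optimal scheme on $\F_1$ has dimension at least $\omega(K)$.
\end{enumerate}
For the polytopes of Corollary~\ref{col_oddo}, the least dimension is therefore exactly $\omega(A)$.
\end{theorem}

Part (a) allows all convex costs in $\F$, including linear ones. Its proof generalizes the example above. We add small linear terms to the costs of closing stages, and let these terms carry the values that later opening stages need. Lemma~\ref{lemma_smooth} first removes the bounds by smoothing.

\begin{lemma}\label{lemma_smooth}
Let $K=\{y\mid Ay=b,\ y^t\in\mathcal{C}^t\text{ for all }t\}$, let $f\in\F$ and let $0<\gamma\le1$. Define
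\[
\tilde f^t(\xi):=\min_{\xi'\in\mathcal{C}^t}\Big(f^t(\xi')+\frac{(\xi-\xi')^2}{2\gamma}\Big)+\frac\gamma2\xi^2 .
\]
For $\|\tau\|\le\gamma$, let $y_\tau$ minimize $\tilde f(y)+\tau\cdot y$ subject to $Ay=b$, and let $\nu_\tau:=\nabla\tilde f(y_\tau)+\tau$. Then:
\begin{enumerate}
\item[(a)] each $\nabla\tilde f^t$ is a bijection of $\R$, and $\nu_\tau$ lies in the row space of $A$;
\item[(b)] $f(R_K(y_\tau))\le\min_Kf+C\sqrt\gamma$, with $C$ independent of $f$, $\tau$ and $\gamma$;
\item[(c)] $\nu_\tau$ is continuous in $f$, and there is $\Lambda>0$, independent of $f$, such that $\|\nu_\tau\|\le\Lambda$ and $\nu_\tau$ is $\Lambda$-Lipschitz in $\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app_smooth}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_near}]
(a) Treat the additional coordinates of the lift as stages with zero cost, and tighten all bounds to the ranges of the variables. We may thus assume that $K$ is as in Lemma~\ref{lemma_smooth}. Choose $\gamma$ with $C\sqrt\gamma\le\varepsilon$, and put $\delta:=\gamma/(2\Lambda)$.

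Write $\omega=\omega(A)$ and $\sigma=\sigma(A)$, and let $c_1<\dots<c_\sigma$ be the closing stages. Up to and including stage $o_{j+\omega}$ there are $j+\omega$ opening stages, and hence at least $j$ closing stages. Thus
\begin{equation}
c_j<o_{j+\omega},\qquad 1\le j\le\sigma-\omega. \label{eq_order}
\end{equation}
For $\|\tau\|\le\gamma$, define $\Psi(\tau)$ by
\[
\Psi^{c_j}(\tau):=\delta\,\nu_\tau^{o_{j+\omega}},\qquad 1\le j\le\sigma-\omega,
\]
with all other entries zero. By Lemma~\ref{lemma_smooth}(c), $\Psi$ maps the cube $\|\tau\|\le\gamma$ into itself and is $\frac12$-Lipschitz. So it has a unique fixed point $\tau$. If $\Psi'$ and $\tau'$ belong to another instance, then $\|\tau-\tau'\|\le2\|\Psi(\tau)-\Psi'(\tau)\|$. Hence $\tau$ is continuous in $f$, and so is the target
\[
\phi(f):=(\nu_\tau^{o_1},\dots,\nu_\tau^{o_\omega}).
\]
(If $\omega=0$, there are no opening stages and we take a constant target.)

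The rule runs Algorithm~\ref{alg} with the costs $\tilde f^t$ and outputs $R_K(y)$. It takes $z_1,\dots,z_\omega$ from the prediction. After each stage $c_j$ with $j\le\sigma-\omega$, it sets
\[
z_{j+\omega}:=\big(\nu^{c_j}-\nabla\tilde f^{c_j}(y^{c_j})\big)/\delta .
\]
By \eqref{eq_order}, each input is available when it is needed.

Suppose that the prediction is correct. Since $\tau$ vanishes outside the closing stages, the pair $(y_\tau,\nu_\tau)$ satisfies the hypotheses of Lemma~\ref{lemma_alg} for $\tilde f$. If the run agrees with this pair through stage $c_j$, then $z_{j+\omega}=\tau^{c_j}/\delta=\nu_\tau^{o_{j+\omega}}$. By induction over the stages, all inputs are correct and $y=y_\tau$. Lemma~\ref{lemma_smooth}(b) bounds the loss by $\varepsilon$.

(b) We may assume $\omega(K)\ge2$. Choose a face and a stage $t$ with $\omega_t=\omega(K)$, and use the notation of Lemma~\ref{lemma_face}. Let $\Pi$ be the orthogonal projection onto $V$, and let $E$ be the space of vectors that vanish at stages $1,\dots,t$. For $e\in E$, let $He$ consist of the first $t$ entries of $\Pi e$. The kernel of $H$ is $(V\cap E)\oplus(V^\perp\cap E)$, which has dimension
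\[
(T-t-\rank A^{>t})+(\rank A-\rank A^{\le t})=\dim E-\omega_t .
\]
So $H$ is injective on some subspace of dimension $\omega_t$. On a small sphere about the origin in this subspace, $\|He\|_2\ge c$ for some $c>0$.

For $e$ on this sphere, put $f_e:=q[\bar x+\Pi e,\ \bar\nu+\Pi e-e]$. Its data in \eqref{eq_quad} are $p=\bar\nu-\bar x-e$, so its first $t$ costs do not depend on $e$. If a stable scheme has dimension below $\omega_t$, then $\phi(f_e)=\phi(f_{-e})$ for some $e$. The rule makes the same first $t$ decisions on these two instances, while the optimal decisions differ by $2He$. By \eqref{eq_growth}, it loses at least $c^2/2$ on one of them.
\end{proof}

\subsection{Stable exact schemes}

The target in Theorem~\ref{th_robust} jumps when the optimal face changes, and the scheme in Theorem~\ref{th_near} has a small loss. Avoiding both can force us to predict as many values as there are uncertain data $p^2,\dots,p^T$.

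\begin{theorem}\label{th_exact}
\leavevmode
\begin{enumerate}
\item[(a)] Every stable exact scheme on $\F_1$ has dimension at least $\sigma(K)$. There is a stable exact scheme on $\F_\infty$ of dimension $T-1$.
\item[(b)] For every $T\ge2$, there is a polytope that has $\sigma(K)=1$ and a lift with $\omega\le2$, but on which every stable exact scheme on $\F_1$ has dimension at least $T-1$.
\item[(c)] For every $T$ divisible by five, there is a base polyhedron on which every stable exact scheme on $\F_1$ has dimension at least $3T/5$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) In the first family of Lemma~\ref{lemma_family} with $\eta=0$, any two distinct instances conflict. The Borsuk--Ulam theorem gives the lower bound. For the upper bound, take the target $(x^1(f),\dots,x^{T-1}(f))$ and output $R_K(z,\xi)$, where $\xi$ minimizes $f^T$ on $\R$.

(b) We use a battery whose charge is constrained at the \emph{middle} of each interval. For $t<T$, let $m_t:=(1,\dots,1,\frac12,0,\dots,0)$, with $\frac12$ at position $t$. Let $\mathbf1$ be the all-ones vector, and define the parallelepiped
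\[
K:=\{x\mid\mathbf1\cdot x=0,\ \ 0\le m_t\cdot x\le1\text{ for }t<T\}.
\]
A face fixes $m_t\cdot x$ for $t$ in some set $J$, and then $\dim V^\perp=|J|+1$. No stage $t\in J$ is free, because $m_t\in V^\perp$ has its last nonzero entry at $t$. Every stage $t\in J$ is new, because $\mathbf1-m_t\in V^\perp$ has its first nonzero entry at $t$. Only one other stage is new, so at most one stage is opening. For $J=\emptyset$, stage~1 is opening. Thus $\sigma(K)=1$.

To obtain the lift, insert a variable equal to $m_t\cdot x$ directly after $x^t$. At any position, the unfinished equations involve the variables so far only through the latest decision and the sum of all decisions so far. Lemma~\ref{lemma_state} gives $\omega\le2$.

For the lower bound, let $\theta\in\R^{T-1}$ with $\|\theta\|_1=\frac12$, and write $\theta_t^\pm:=\max(\pm\theta_t,0)$. Let $x_\theta$ be the point of $K$ with $m_t\cdot x_\theta=\theta_t^+$ for all $t<T$, and let
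\[
\nu_\theta:=4\sum_{t<T}\theta_t^-(m_t-\mathbf1).
\]
We have $\nu_\theta\cdot x\ge0=\nu_\theta\cdot x_\theta$ for all $x\in K$, and $\|\nu_\theta\|\le2$. So $q[x_\theta,\nu_\theta]$ is a continuous family in $\F_1$.

Let $t$ be the first index with $\theta_t\ne0$. Both $x_\theta$ and $\nu_\theta$ vanish before stage $t$, and
\[
x_\theta^t=2\theta_t^+,\qquad\nu_\theta^t=-2\theta_t^-,\qquad p^t=\nu_\theta^t-x_\theta^t=-2|\theta_t| .
\]
The instances at $\theta$ and $-\theta$ therefore have the same first $t$ costs but different optimal decisions at stage $t$. All opposite points conflict, so the Borsuk--Ulam theorem gives dimension at least $T-1$.

(c) See Appendix~\ref{app_sub}.
\end{proof}

\section{Evaluation}
\label{sec_eval}

We evaluate these bounds on the two test problems of \cite[Section~4]{ODDO}, with the parameters used there.

\subsection{Battery scheduling}

Write $S^t:=x^1+\dots+x^t$. The battery problem has $T=96$ and the constraints
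\[
|x^t|\le8670\quad(t\le96),\qquad|S^t|\le23560\quad(t\le95),\qquad S^{96}=0 .
\]
ODDO predicts the 191 multipliers of the constraints on the sums $S^t$.

\begin{corollary}\label{col_battery}
For this polytope and every $1\le L\le\infty$, the least dimension of a robust scheme on $\F_L$ is $47$, and so is that of a stable exact scheme. One scheme attains both. For every $\varepsilon>0$, there is a stable $\varepsilon$-optimal scheme on $\F$ of dimension~$1$.
\end{corollary}
\begin{proof}
Charge $23560/3$ at each of the first three stages, alternate between $-1$ and $+1$ at stages $4,\dots,93$, and discharge $23560/3$ at each of the last three stages. The only tight inequalities are $S^t\le23560$ for $t=3,5,\dots,93$. The corresponding face fixes the sums over the 47 blocks
\[
\{1,2,3\},\ \{4,5\},\ \dots,\ \{92,93\},\ \{94,95,96\}.
\]
So $\sigma(K)\ge47$, and Theorems~\ref{th_robust} and~\ref{th_exact}(a) give the lower bounds.

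For the upper bound, take the multipliers from Lemma~\ref{lemma_mult} and let $\pi^t$ be the resulting prices. By complementary slackness, $\pi^{t+1}>\pi^t$ only if the battery is full after stage $t$, and $\pi^{t+1}<\pi^t$ only if it is empty. Since $2\cdot8670<23560$, we have $\pi^1=\pi^2=\pi^3$.

We claim that ODDO may use $\pi^{t+1}$ in place of $\pi^t$. Suppose that the earlier decisions are optimal and $\pi^{t+1}>\pi^t$. The higher price gives $y^t\ge x^t(f)$. As the battery is full, $x^t(f)$ is the upper endpoint of the feasible interval, so $R_K^t(y)=x^t(f)$. The case $\pi^{t+1}<\pi^t$ is symmetric.

The last decision is forced. Hence the 47 prices $\pi^3,\pi^5,\dots,\pi^{95}$ form an exact target, which is bounded and continuous. Robustness follows from Lemma~\ref{lemma_clip}, since each $y^t$ is $1$-Lipschitz in its price.

Finally, insert the variable $S^t$ directly after $x^t$. The unfinished equations involve the variables so far only through the sum of the decisions. Thus $\omega\le1$ by Lemma~\ref{lemma_state}, and Theorem~\ref{th_near}(a) applies.
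\end{proof}

\subsection{Inventory management}

The inventory problem has three factories, 24 periods and linear costs. Each factory has a total capacity, and the stock is bounded in every period. ODDO predicts 51 multipliers.

Split each period into three scalar stages. Insert the stock level after each period, and the three production totals at the end. The unfinished equations involve the variables so far only through the cumulative production of each factory. By Lemma~\ref{lemma_state} and Theorem~\ref{th_near}(a), three continuous values suffice for every $\varepsilon>0$. The same bound holds for any number of periods.

\section{Discussion}
\label{sec_disc}

\subsection{Precision of the predictions}

Fewer values are not necessarily easier to forecast. Suppose that a scheme on $\F_1$ has targets in $[-1,1]^k$ and remains $\varepsilon$-optimal under prediction errors up to $\zeta\le1$. Rounding the target gives advice of $k\log_2(1/\zeta)+O(1)$ bits. Corollary~\ref{col_bits} then forces $\zeta=O(\varepsilon^{\sigma(K)/(2k)})$. For the battery with $k=1$, this is $O(\varepsilon^{23.5})$. The scheme with 47 prices is therefore the one of practical interest. We have not tested how well these prices can be learned from data.

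\subsection{Remaining gaps}

Theorem~\ref{th_robust} covers every polytope, but our results on stable schemes do not give a general formula. For stable exact schemes on base polyhedra, the worst case lies between $3T/5$ and $T-1$ when five divides $T$. For stable near-optimal schemes under general inequalities, we have not shown that the two bounds of Theorem~\ref{th_near} meet.

\subsection{Problem structure}

The upper bounds apply to vector-valued stages with separable costs, by splitting the stages. Nonseparable stage costs and nonlinear constraints are not covered. For robustness we also assume strong convexity, whereas \cite{ODDO} assumes strict convexity.

\section{Conclusions}
\label{sec_concl}

The number of values that must be predicted depends on the order in which the constraints meet the stages. Robust schemes need exactly $\sigma(K)$ or $\kappa(K)$ values, and never more than $T/2$. For equality constraints with bounds and no upper limit on the curvature, aggregated Lagrange multipliers attain this minimum. Stable schemes behave differently: on one and the same polytope, an arbitrarily small loss can be achieved with two values, while zero loss requires $T-1$.

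\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lemma_family}}
\label{app_family}

Take $\bar x$, $\bar\nu$ and $r$ from Lemma~\ref{lemma_face}(b). The reduced echelon basis of $V$ has one vector $v_s$ for each free stage $s$. This vector equals one at $s$, and it vanishes before $s$ and at all other free stages. For a set $J$ of free stages, put $v(u):=\sum_{s\in J}u_sv_s$. Then $v^t(u)=u_t$ for $t\in J$. For $t\notin J$, the entry $v^t(u)$ depends only on the $u_s$ with $s<t$.

\emph{First case.} Let $J$ be the set of opening stages. These stages are also new, so the reduced echelon basis of $V^\perp$ gives a linear map $w(u)\in V^\perp$ with the same two properties. Choose $\rho$ such that $\|v(u)\|,\|w(u)\|\le r$ on $[-\rho,\rho]^J$, and put
\[
f_u:=q[\bar x+v(u),\ \bar\nu+w(u)].
\]
Then (b) holds with $\eta=0$. The data are $p^t=\bar\nu^t-\bar x^t+w^t(u)-v^t(u)$. They are constant for $t\in J$ and depend only on earlier parameters for $t\notin J$. This proves (a).

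\emph{Second case.} Let $J$ consist of $\kappa(A)$ free stages with independent columns. By independence, there is a linear map $w(u)\in V^\perp$ with $w^t(u)=u_t$ for $t\in J$. Its other entries may depend on later parameters, and we conceal them with kinks. Choose $\rho$ as before. For $\gamma\ge0$, define
\[
f^t_{u,\gamma}(\xi):=\tfrac12(\xi+\bar\nu^t-\bar x^t)^2+
\begin{cases}
0,&t\in J,\\
\sqrt{(\xi-\bar x^t-v^t(u))^2+\gamma^2},&t\notin J.
\end{cases}
\]
Property (a) holds, and $f_{u,\gamma}\in\F_\infty$ for $\gamma>0$.

Consider $\gamma=0$ and the point $\bar x+v(u)$. For $t\in J$, the derivative there is $\bar\nu^t+u_t=\bar\nu^t+w^t(u)$. For $t\notin J$, the subdifferential is $\bar\nu^t+v^t(u)+[-1,1]$, which contains $\bar\nu^t+w^t(u)$ because $r\le\frac12$. By Lemma~\ref{lemma_face}(b), $\bar x+v(u)$ minimizes $f_{u,0}$ over $K$.

Since $0\le f_{u,\gamma}-f_{u,0}\le T\gamma$, strong convexity gives $\frac12\|x(f_{u,\gamma})-\bar x-v(u)\|_2^2\le T\gamma$. Taking $\gamma=\eta^2/(2T)$ proves (b). \qed

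\subsection{Proof of Lemma~\ref{lemma_smooth}}
\label{app_smooth}

The first term of $\tilde f^t$ is a Moreau envelope. It is convex and continuously differentiable, with derivative $(\xi-\xi')/\gamma$, where $\xi'$ attains the minimum \cite[Theorem~2.26]{RW}. So $\nabla\tilde f^t$ is continuous and grows at rate at least $\gamma$. Together with the optimality condition for $y_\tau$, this gives (a).

Let $Q:=\prod_t\mathcal{C}^t$, and let $y'_\tau\in Q$ collect the minimizers $\xi'$ at $y_\tau$. The pair $(y_\tau,y'_\tau)$ minimizes
\begin{equation}
f(y')+\frac1{2\gamma}\|y-y'\|_2^2+\frac\gamma2\|y\|_2^2+\tau\cdot y \label{eq_joint}
\end{equation}
over $Ay=b$ and $y'\in Q$. Compare it with the pair $(x,x)$ for an optimal solution $x$ of P. Using $\frac\gamma2\xi^2+\tau^t\xi\ge-\gamma/2$, we get
\[
f(y'_\tau)+\frac1{2\gamma}\|y_\tau-y'_\tau\|_2^2\le f(x)+O(\gamma).
\]
Here and below, the implied constants depend only on the constraints and on $G$. Since $f(x)-f(y'_\tau)=O(1)$, it follows that $\|y_\tau-y'_\tau\|=O(\sqrt\gamma)$.

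Thus $y_\tau$ satisfies the equations and violates the bounds by $O(\sqrt\gamma)$. By Hoffman's theorem \cite{Hoffman}, the distance to a nonempty polyhedron is at most a constant times the largest constraint violation. So $y_\tau$ is within $O(\sqrt\gamma)$ of $K$. Lemma~\ref{lemma_clip} then gives $\|R_K(y_\tau)-y'_\tau\|=O(\sqrt\gamma)$. Both points lie in $Q$, where the derivatives of $f$ are bounded by $G$. This proves (b).

For fixed $\gamma$, the quadratic part of \eqref{eq_joint} is positive definite in $(y,y')$. The minimizer is therefore continuous in $f$, and Lipschitz in $\tau$ uniformly in $f$. It is uniformly bounded by the estimates above. Since $\nu_\tau=(y_\tau-y'_\tau)/\gamma+\gamma y_\tau+\tau$, part (c) follows. \qed

\subsection{Proof of Theorem~\ref{th_exact}(c)}
\label{app_sub}

Consider the network on nodes $1,\dots,5$ with arcs $13$, $34$, $42$, $15$ and $52$, each of capacity~3. The net inflow vectors $x$ of its flows form the base polyhedron $K_5$ of a cut function \cite{Fujishige}. Suppose that $\nu^i\le\nu^j$ on every arc $ij$, with equality on all arcs that carry flow. Then $\nu\cdot x=0\le\nu\cdot x'$ for all $x'\in K_5$.

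Let $\alpha,\beta\in[0,1]$, and put $\nu^1=-\alpha$ and $\nu^2=\beta$. For $\zeta\in[0,7]$, define the remaining entries of $\nu$ and the flow by linear interpolation in the following table.
\[
\begin{array}{c|ccc|ccccc|c}
\zeta&\nu^3&\nu^4&\nu^5&13&34&42&15&52&p^3=\nu^3-x^3\\ \hline
0&-\alpha&-\alpha&\beta&\alpha&2\alpha+\beta&0&0&\beta&\beta\\
1&-\alpha&-\alpha&\beta&\alpha&\alpha&0&0&\beta&-\alpha\\
2&-\alpha&-\alpha&\beta&\alpha&0&0&0&\beta&-2\alpha\\
3&-\alpha&\beta&\beta&\alpha&0&0&0&\beta&-2\alpha\\
4&-\alpha&\beta&\beta&\alpha&0&\beta&0&0&-2\alpha\\
5&-\alpha&\beta&-\alpha&\alpha&0&\beta&0&0&-2\alpha\\
6&-\alpha&\beta&-\alpha&0&0&\beta&\alpha&0&-\alpha\\
7&\beta&\beta&-\alpha&0&0&\beta&\alpha&0&\beta
\end{array}
\]
Each row satisfies the condition above. Consecutive rows differ only in $\nu$ or only in the flow, so the condition also holds in between. We obtain a continuous family of optimal pairs with $x^1=-\alpha$, $x^2=\beta$ and $p^1=p^2=0$. Moreover, $p^3$ is unchanged when $\zeta$ is replaced by $7-\zeta$.

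Let $T=5m$, and let $K$ be the product of $m$ copies of $K_5$, which is again a base polyhedron. Order the stages so that all copies of nodes 1 and 2 come first, followed by all copies of node~3. The instances $q[x,\nu]$ are parametrized by the box $([0,1]^2\times[0,7])^m$. Consider two opposite points on its boundary.

If $(\alpha,\beta)\ne(\frac12,\frac12)$ in some copy, the first $2m$ costs agree but the first $2m$ optimal decisions do not. Otherwise the first $3m$ costs agree, and $\zeta\in\{0,7\}$ in some copy. In that copy, $x^3=-1$ for one instance and $x^3=0$ for the other. In both cases the instances conflict, so the Borsuk--Ulam theorem gives dimension at least $3m$. \qed

\begin{thebibliography}{99}
\bibitem{Boyar} J.~Boyar, L.~M. Favrholdt, C.~Kudahl, K.~S. Larsen, and J.~W. Mikkelsen. Online algorithms with advice: a survey. \emph{ACM Comput. Surv.}, 50(2), 2017.
\bibitem{BH} A.~E. Bryson and Y.-C. Ho. \emph{Applied Optimal Control}. Hemisphere, 1975.
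\bibitem{CTT} C.~Coester, A.~Tudose, and A.~Turoczy. Learning-augmented online minimization with dual predictions. In \emph{ICML}, 2026. arXiv:2606.05380.
\bibitem{Cover} T.~M. Cover. Broadcast channels. \emph{IEEE Trans. Inform. Theory}, 18, 1972.
\bibitem{DHM} R.~A. DeVore, R.~Howard, and C.~Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Math.}, 63, 1989.
\bibitem{Forney} G.~D. Forney, Jr. Dimension/length profiles and trellis complexity of linear block codes. \emph{IEEE Trans. Inform. Theory}, 40, 1994.
\bibitem{Fujishige} S.~Fujishige. \emph{Submodular Functions and Optimization}. Elsevier, 2nd edition, 2005.
\bibitem{Hoffman} A.~J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards}, 49, 1952.
\bibitem{Hurwicz} L.~Hurwicz. On the dimensional requirements of informationally decentralized Pareto-satisfactory processes. In \emph{Studies in Resource Allocation Processes}. Cambridge University Press, 1977.
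\bibitem{LLH} S.~Li, Y.~Li, and K.~He. Compressing value predictions for learning-augmented metrical task systems. arXiv:2609.33580, 2026.
\bibitem{MS} O.~L. Mangasarian and T.-H. Shiau. Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems. \emph{SIAM J. Control Optim.}, 25, 1987.
\bibitem{Matousek} J.~Matou\v{s}ek. \emph{Using the Borsuk--Ulam Theorem}. Springer, 2003.
\bibitem{Misra} S.~Misra, L.~Roald, and Y.~Ng. Learning for constrained optimization: identifying optimal active constraint sets. \emph{INFORMS J. Comput.}, 34, 2022.
\bibitem{MR} K.~Mount and S.~Reiter. The informational size of message spaces. \emph{J. Econom. Theory}, 8:161--192, 1974.
\bibitem{NS} N.~Nisan and I.~Segal. The communication requirements of efficient allocations and supporting prices. \emph{J. Econom. Theory}, 129, 2006.
\bibitem{RW} R.~T. Rockafellar and R.~J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.
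\bibitem{ODDO} M.~H.~H. Schoot Uiterkamp, M.~E.~T. Gerards, and J.~L. Hurink. ODDO: Online Duality-Driven Optimization. arXiv:2008.09838, 2020.
\bibitem{Woerdeman} H.~J. Woerdeman. Minimal rank completions for block matrices. \emph{Linear Algebra Appl.}, 121, 1989.
\end{thebibliography}

\end{document}
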